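# Benign overfitting without a noise model for minimum ℓ¹-norm interpolation and maximum-margin voting: an oracle inequality and Bayes consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum $\ell^1$-norm interpolation and maximum $\ell^1$-margin classification fit noisy labels exactly. Their consistency is known for Gaussian features, and it can fail for other designs. We prove it for dependent features, such as Fourier and Walsh systems, without any model for the noise. Consider $n$ samples with bounded labels and $N$ bounded features, where $n^2\ll N\le e^{o(n)}$, and suppose that the features and their centered squares satisfy Bessel's inequality. Under a boundedness condition on the population square-root LASSO, we show that every interpolator of nearly minimal norm, clipped to the range of the labels, satisfies an oracle inequality with leading constant one and penalty $\sqrt{2\log(N/n)/n}$. The labels may be binary, heteroscedastic, or a deterministic function of the input. Consequently, in every fixed dimension, clipped trigonometric interpolation with minimal unweighted $\ell^1$-norm is consistent for every distribution with bounded labels and bounded input density. The corresponding maximum-margin classifier is Bayes consistent, and its normalized score recovers the conditional class probabilities. The proof shows that the training sample behaves like a fresh sample from a distribution tilted by a Riesz product.

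## 1. Introduction

A predictor that fits every noisy training label can still be asymptotically optimal. This phenomenon, called *benign overfitting* (Bartlett et al., 2020), is usually studied through the interpolator of smallest norm in a large linear model. The $\ell^1$-norm has a special place in this theory. It gives *basis pursuit* in regression. In classification it gives the voting rule of largest margin, which is central to the analysis of boosting (Schapire et al., 1998).

Wang, Donhauser and Yang (2022) proved that basis pursuit is consistent for a sparse linear model with isotropic Gaussian features and independent Gaussian noise. Their experiments suggest that the conclusion holds more widely, but Barzilai and Shamir (2026) showed that sub-Gaussian features and noise are not sufficient. Meanwhile, the general consistency theorems for boosting avoid interpolation through regularization or early stopping.

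This leaves a basic question open. *Are minimum $\ell^1$-norm interpolation and maximum-margin voting consistent over an ordinary dictionary of functions, when the noise is arbitrary?* The Fourier system on the circle shows the difficulty. All $N$ features are functions of one random variable, and the feature vector is far from sub-Gaussian. Binary or deterministic labels offer no Gaussian randomness either. In this paper we answer the question affirmatively.

### 1.1 Main contributions

**i) An oracle inequality for interpolators.** Theorem 1 shows that nearly minimal interpolators compete with the population square-root LASSO with parameter $\sqrt{2\log(N/n)/n}$. It also determines their norm to first order. Apart from boundedness, the dictionary only has to satisfy two second-moment upper bounds, and only one if it is $\pm1$-valued. Neither end of the range $n^2\ll N\le e^{o(n)}$ can be dropped.

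**ii) Consistency for arbitrary bounded labels.** On the torus of any fixed dimension, clipped minimum $\ell^1$-norm trigonometric interpolation converges in $L^2$ to the regression function whenever the input density is bounded (Corollary 3). No smoothness, sparsity or noise assumption is made, and the frequencies carry no weights.

**iii) Bayes consistency and calibration at maximum margin.** In the same setting, the maximum-margin classifier attains the Bayes risk. Its vote, divided by its margin and clipped, converges to $\mathbb E[Y\mid X]$.

Our results are asymptotic and give no rate of convergence. This and other limitations are discussed in §5.

### 1.2 Contextualization of our contributions

For Gaussian features, Koehler et al. (2021) gave the first consistency results for noisy basis pursuit. Wang et al. (2022) found its exact error $\sigma^2/\log(N/n)$ in the isotropic case, which Kur and Pathak (2026) revisit using convex geometry. Liang and Sur (2022) and Stojanovic et al. (2024) study the maximum $\ell^1$-margin classifier under parametric models for the labels. The closest antecedent of our oracle inequality is due to Zhou et al. (2022). They allow misspecification and treat the square and squared hinge losses, but their proof uses Gordon's comparison inequality and needs Gaussian features. The role of the squared hinge loss was also identified, for the $\ell^2$-norm, by Shamir (2022).

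Beyond the Gaussian case, robustness bounds for basis pursuit give an error that does not fall below the order of the noise level. See Chinot et al. (2022) and, for bounded orthonormal systems, Brugiapaglia and Adcock (2018). Barzilai and Shamir (2026) and Adamczak et al. (2026) give sufficient conditions for benign overfitting with other norms and distributions in linear regression. The former also construct sub-Gaussian data on which basis pursuit has risk at least $\sigma^2\log(n)/9$ with probability at least $1/5$. To our knowledge, no earlier result gives consistency over Fourier or Walsh dictionaries for arbitrary label noise.

In fixed dimension, minimum-norm interpolation with Laplace and Sobolev kernels is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022). Consistent interpolators can be built from singular kernels (Devroye et al., 1998), or by adding a tuned spike to a smooth kernel (Haas et al., 2023). Our estimator has no such component and treats all available frequencies alike. For boosting, consistency is known with regularization or early stopping (Lugosi and Vayatis, 2004; Bartlett and Traskin, 2007). Wyner et al. (2017) argued empirically that interpolation need not be harmful.

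Our proof uses several known devices. These are Maurey's sampling argument (Pisier, 1981), the margin bound of Schapire et al. (1998), and a logarithmic truncation in the manner of Catoni (2012). Selecting a maximal set whose Riesz product has small integral is a technique from additive combinatorics (Chang, 2002; Sanders, 2012). Transferring exponentially likely events from a planted model goes back at least to Achlioptas and Coja-Oghlan (2008). The new observation is that near-minimality of the $\ell^1$-norm makes such a transfer cost only a factor $e^{o(n)}$.

### 1.3 Outline of the paper

The setting and results are in §2. In §3 we bound the norm needed to interpolate. The oracle inequality is proved in §4, and §5 lists open problems.

## 2. Problem setting

**Notation.** All objects may depend on $n$, except for constants declared fixed. An event holds *with high probability* (whp) if its probability tends to one. The symbol $o(1)$ denotes a deterministic null sequence, uniform over the vectors, sets and functions being quantified. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on fixed quantities. We write $P$ and $\mathbb E$ for probability and expectation at a fresh point $Z=(X,Y)$, and $P_n$, $\mathbb E_n$ for their empirical versions. Expectation over the sample is denoted by $\mathbf E$. Finally, $\|g\|=(\mathbb Eg^2)^{1/2}$, and $\bar f$ is $f$ clipped to $[-1,1]$.

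**Model problem.** We observe independent copies $Z_i=(X_i,Y_i)$, $i\in[n]$, of $Z$. We treat two problems together.

- In *regression*, $Y\in[-1,1]$ and $\ell(f)=|Y-f(X)|$.
- In *classification*, $Y\in\{-1,1\}$ and $\ell(f)=(1-Yf(X))_+$.

In both cases $|Y-\bar f(X)|\le\min\{\ell(f),2\}$.

### 2.1 Minimum ℓ¹-norm interpolation over Bessel dictionaries

Let $\varphi_1,\dots,\varphi_N$ be real functions of $X$, and write $f_\beta=\sum_j\beta_j\varphi_j$. We assume that, for fixed $K,B$ and all $\beta\in\mathbb R^N$,

$$
|\varphi_j|\le K,\qquad \Big\|\sum_j\beta_j\varphi_j\Big\|^2\le B\|\beta\|_2^2,\qquad \Big\|\sum_j\beta_j(\varphi_j^2-1)\Big\|^2\le B\|\beta\|_2^2. \tag{1}
$$

We also assume that

$$
N/n^2\to\infty,\qquad (\log N)/n\to0. \tag{2}
$$

No lower bound on the Gram matrix is required. Condition (1) holds for any family of Walsh functions on $\{-1,1\}^d$ if $X$ has density at most $B$ with respect to the uniform measure. Under the same density bound on $\mathbb T^d$, it holds for the real Fourier system $1,\sqrt2\cos(2\pi\nu\cdot x),\sqrt2\sin(2\pi\nu\cdot x)$. Indeed, $\varphi_j^2-1$ is then $0$ or $\pm\cos(4\pi\nu\cdot x)$. It also holds for independent, bounded, standardized features.

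A vector $\beta$ *interpolates* if $\ell(f_\beta)$ vanishes at every sample point. Fix any sequence $\iota_n\to0$ of nonnegative numbers. An interpolator is *nearly minimal* if its $\ell^1$-norm is at most $1+\iota_n$ times the minimum. In classification, the minimal interpolators are the maximum-margin votes divided by their margin.

### 2.2 An oracle inequality for nearly minimal interpolators

**Target accuracy: the square-root LASSO.** Our benchmark is the population version of the square-root LASSO of Belloni et al. (2011):

$$
p=\min_{\beta}\big\{\|\ell(f_\beta)\|+\lambda\|\beta\|_1\big\},\qquad \lambda=\sqrt{\frac{2\log(N/n)}{n}}. \tag{3}
$$

Taking $\beta=0$ shows that $p\le1$.

**A sufficient condition on the population problem.** Call a function $\xi(Z)$ a *certificate* if $\|\xi\|\le1$ and $|\mathbb E\xi\varphi_j|\le\lambda$ for all $j$. In classification we also require $\xi Y\ge0$. Since $\xi Y\le|\xi|\ell(f_\beta)+\xi f_\beta$, every certificate satisfies $\mathbb E\xi Y\le p$. We assume that bounded functions close this duality gap. That is, for a fixed $M\ge1$, there are $\beta^*$ and a certificate $\xi$ such that

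$$
|f_{\beta^*}|\le M,\qquad|\xi|\le M,\qquad \|\ell(f_{\beta^*})\|+\lambda\|\beta^*\|_1\le\mathbb E\xi Y+o(1). \tag{4}
$$

This holds whenever a minimizer $\beta^*$ of (3) has a uniformly bounded predictor and $\|\ell(f_{\beta^*})\|$ is bounded away from zero. To see this, define its residual by

$$
\zeta=Y-f_{\beta^*}\ \text{ (regression)},\qquad \zeta=Y(1-Yf_{\beta^*})_+\ \text{ (classification)}. \tag{5}
$$

The optimality conditions say that $\xi=\zeta/\|\zeta\|$ is a certificate with $\mathbb E\xi Y=p$. Condition (4) will also hold in the consistency results of §2.3.

**Theorem 1 (Oracle inequality for nearly minimal interpolators).** *Assume (1), (2) and (4). Then, whp, interpolators exist and every nearly minimal interpolator $\hat\beta$ satisfies*

$$
\lambda\|\hat\beta\|_1=p+o(1), \tag{6}
$$

$$
P\big(\ell(f_{\hat\beta})>p|\xi|+o(1)\big)=o(1), \tag{7}
$$

*and*

$$
\|Y-\bar f_{\hat\beta}\|\le\min_\beta\Big\{\|\ell(f_\beta)\|+\|\beta\|_1\sqrt{\tfrac{2\log(N/n)}{n}}\Big\}+o(1). \tag{8}
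$$

**Proof sketch.** The full proof occupies §§3–4. An explicit construction gives the upper bound in (6). This bound is so tight that almost all features used by $\hat\beta$ must have empirical correlation about $\lambda$ with $\xi$. For a suitable set $W$ of these features, the sample then has a large likelihood under the Riesz product $\prod_{k\in W}(1+\lambda\xi\varphi_k)$. The likelihood offsets the number of possible sets $W$, so we may treat the sample as if it were drawn from this tilted distribution. Given $W$, only $e^{o(n)}$ candidates are needed to approximate $f_{\hat\beta}$. We sum the interpolation constraints over the region where (7) would fail, with weights that undo the tilt, and find that this region is small.

Some features of the theorem deserve comment.

(i) *The conditional law of $Y$ is not modelled.* The residual need not be independent of $X$, conditionally centered, or random given $X$.

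(ii) *Both ends of (2) are needed.* Let $Y$ be an independent random sign. For the full Walsh system with uniform inputs and $N=O(n^2)$, two equal inputs receive different labels with probability bounded away from zero. No interpolator exists in that event. For $N\ge4^n$ independent sign features, whp one feature equals all the training labels. It is a minimal interpolator with squared risk $2$, whereas $p=1$.

(iii) *The norm matters.* By Step 1 of Proposition 4, the minimum $\ell^2$-norm interpolator has $\|\beta\|_2^2\le2n/N$ whp. It therefore tends to the zero function, whatever the labels are.

(iv) *Approximate optimization suffices.* The theorem covers any boosting method that reaches a fraction $1-o(1)$ of the maximum margin, such as that of Rätsch and Warmuth (2005).

### 2.3 Consistency and calibration

**Corollary 2 (Consistency).** *Assume (1) and (2). Let $f^*$ take values in $[-1,1]$ and satisfy $\mathbb E(Y-f^*)\varphi_j=0$ for all $j$. Suppose that there is $\beta^*$ with $f_{\beta^*}$ uniformly bounded, $\|f_{\beta^*}-f^*\|\to0$ and $\lambda\|\beta^*\|_1\to0$. Then, whp, every nearly minimal interpolator satisfies*

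$$\|Y-\bar f_{\hat\beta}\|\le\|Y-f^*\|+o(1).$$

*If $f^*=\mathbb E[Y\mid X]$, then $\|\bar f_{\hat\beta}-f^*\|=o(1)$. In classification, the error of $\operatorname{sign}f_{\hat\beta}$ is then within $o(1)$ of the Bayes error.*

**Proof.** Put $\sigma=\|Y-f^*\|$. By passing to subsequences, we may assume that $\sigma\to0$ or that $\sigma$ is bounded away from zero. Take $\xi=0$ in the first case and $\xi=(Y-f^*)/\sigma$ in the second. This is a bounded certificate. Since $\mathbb E\xi f^*=\mathbb E\xi(f^*-f_{\beta^*})=o(1)$, we have $\mathbb E\xi Y=\sigma+o(1)$. Hence (4) holds, and (8) gives the first claim. The second follows from Pythagoras' theorem. Finally, the excess classification error is at most $\mathbb E|\bar f_{\hat\beta}-f^*|$. ∎

**Corollary 3 (Fourier interpolation in fixed dimension).** *Fix $d\ge1$ and any distribution of $(X,Y)$ as in §2 such that $X$ has a bounded density on $\mathbb T^d$. Use the first $N$ functions in any enumeration of the real Fourier system, with $N$ satisfying (2). Then, whp, every nearly minimal interpolator satisfies*

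$$\big\|\bar f_{\hat\beta}-\mathbb E[Y\mid X]\big\|=o(1).$$

*In classification, $\operatorname{sign}f_{\hat\beta}$ is Bayes consistent.*

**Proof.** Extend $f^*=\mathbb E[Y\mid X]$ to a function on $\mathbb T^d$ with values in $[-1,1]$. Its Fejér means are bounded by one. They converge to $f^*$ in $L^2(\mathbb T^d)$, and hence in $L^2(P)$. If their order grows slowly enough, they lie in the span of the dictionary and their coefficients have $\ell^1$-norm $o(1/\lambda)$. Apply Corollary 2. ∎

For instance, the single choice $N=n^3$ works for all these distributions.

## 3. The cost of interpolation

From now on we put

$$t=\sqrt{2\log(N/n)},\qquad V=1/\lambda=\sqrt n/t.$$

Both tend to infinity. For large $n$ we have $\log N\le t^2$, and so $V^2\log N\le n$.

We call the $2N$ functions $\pm\varphi_j$ *atoms* and denote them by $\varphi_k$. Every $\beta$ corresponds to a nonnegative vector $v$ indexed by atoms, with the same $\ell^1$-norm and the same function $f_v=\sum_kv_k\varphi_k$. The atoms satisfy (1) with constant $2B$. By duality, for every $g$,

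$$
\sum_k(\mathbb Eg\varphi_k)^2\le2B\|g\|^2,\qquad\sum_k\big(\mathbb Eg(\varphi_k^2-1)\big)^2\le2B\|g\|^2. \tag{9}
$$

**Proposition 4 (Interpolating a bounded function).** *Assume (1) and (2), and let $\zeta(Z)$ be uniformly bounded. Whp, there is $\beta$ with $f_\beta(X_i)=\zeta(Z_i)$ for all $i$ and $\|\beta\|_1\le(\|\zeta\|+o(1))V$.*

**Proof.** *Step 1: A crude bound.* Let $\Phi=(\varphi_j(X_i))\in\mathbb R^{n\times N}$. By (1),

$$\mathbf E\|\Phi\Phi^\top/N-I\|_F^2\le(nB+n^2B^2)/N\to0.$$

Thus $\Phi\Phi^\top\succeq NI/2$ whp. On this event, every $\rho\in\mathbb R^n$ equals $\Phi\beta$ for some $\beta$ with

$$\|\beta\|_1\le\sqrt N\|\beta\|_2\le\sqrt2\|\rho\|_2. \tag{10}$$

*Step 2: Truncated products.* Fix $\varepsilon\in(0,1/8)$ and set

$$\theta=\frac{(1-2\varepsilon)\zeta}{(\|\zeta\|+\varepsilon)V},\qquad\theta_i=\theta(Z_i).$$

Then $|\theta|=o(1)$ and $n\|\theta\|^2\le(1-2\varepsilon)^2t^2$. Since $\varepsilon$ is arbitrary, it suffices to interpolate $\theta$ with norm $1+o(1)$.

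Keep only the atoms for which

$$|n\mathbb E\theta\varphi_k|\le1,\qquad n\mathbb E\theta^2\varphi_k^2\le(1-3\varepsilon)t^2.$$

By (9), this removes $O(nt^2)=o(N)$ atoms. Let $\operatorname{av}_k$ denote the average over the remaining ones. For $I\subseteq[n]$, define

$$w_k^I=\prod_{i\in I}(1+\theta_i\varphi_k(X_i)).$$

Also put

$$T=e^{(1-\varepsilon)t^2/2},\qquad q(w)=\frac{w}{1+w/T},\qquad D(w)=\min\{w,w^2/T\}.$$

For $w>0$ and $|x|\le1/2$,

$$q(w(1+x))=q(w)+xwq'(w)+O(x^2D(w)),\qquad 0\le q(w)-wq'(w)\le D(w). \tag{11}$$

Independence and a second-order expansion give, for large $n$,

$$\mathbf Ew_k^I\le e,\qquad \mathbf E(w_k^I)^{1+\varepsilon}\lesssim e^{\varepsilon(1-2\varepsilon)t^2/2}.$$

Since $q(w)^2\le Tw$ and $D(w)\le T^{-\varepsilon}w^{1+\varepsilon}$, we obtain

$$\frac{\mathbf Eq(w_k^I)^2}{N}\lesssim\frac{e^{-\varepsilon t^2/2}}n,\qquad \mathbf ED(w_k^I)\lesssim e^{-\varepsilon^2t^2/2}. \tag{12}$$

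*Step 3: The total mass.* Put $m^I=\operatorname{av}_kq(w_k^I)$ and $D^I=\operatorname{av}_kD(w_k^I)$. For $i\notin I$, (11) gives

$$m^{I\cup\{i\}}-m^I=\theta_i\operatorname{av}_k\big[w_k^Iq'(w_k^I)\varphi_k(X_i)\big]+O(\theta_i^2D^I).$$

The weights $w_k^I$ are independent of $Z_i$. Therefore (1), (12) and the Cauchy–Schwarz inequality yield

$$\mathbf E|m^{I\cup\{i\}}-m^I|\lesssim e^{-ct^2}/n.$$

Sum this estimate first over $I=[i-1]$, and then over $I=[n]\setminus\{i\}$. Since $m^\emptyset=1-O(1/T)$, Markov's inequality shows, after decreasing $c$, that whp

$$|m^{[n]}-1|+\max_i|m^{[n]\setminus\{i\}}-1|+D^{[n]}\le e^{-ct^2}. \tag{13}$$

*Step 4: The residual.* Let $f=\operatorname{av}_kq(w_k^{[n]})\varphi_k$. Its coefficients have $\ell^1$-norm at most $m^{[n]}=1+o(1)$. With $I=[n]\setminus\{i\}$, (11) gives

$$
\begin{aligned}
f(X_i)-\theta_i={}&\operatorname{av}_kq(w_k^I)\varphi_k(X_i)+\theta_i\operatorname{av}_kq(w_k^I)(\varphi_k(X_i)^2-1)\\
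&+\theta_i(m^I-1)+O(|\theta_i|D^I).
\end{aligned}
$$

By (1) and (12), the first two terms have second moment $O(e^{-ct^2}/n)$. For the last two we use (13), the inequality $D^I\le4D^{[n]}$, and $\sum_i\theta_i^2\lesssim t^2$. It follows that the residual vector has Euclidean norm $o(1)$ whp. Correcting it by (10) completes the proof. ∎

Apply Proposition 4 to the residual (5) of the vector $\beta^*$ in (4), and add the result to $\beta^*$. This gives an interpolator. Hence, whp, every nearly minimal interpolator satisfies

$$\|\hat\beta\|_1\le(p+o(1))V\le2V. \tag{14}$$

## 4. Proof of the oracle inequality

We first collect tail estimates. In §4.2 we identify the atoms used by a nearly minimal interpolator, and in §4.3 we prove the change of measure. We use the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms (Boucheron et al., 2013). Throughout, we put

$$\omega=\min\{\log t,\sqrt V\}\to\infty.$$

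### 4.1 Some preliminary facts

**Maurey sampling.** Let $v\ge0$ with $\|v\|_1\le aV$. Draw $m$ independent indices, each equal to $k$ with probability $v_k/(aV)$ and otherwise equal to a dummy index representing the zero function. Let $f_{\tilde v}$ be $aV/m$ times the sum of the sampled atoms. At each point, $f_{\tilde v}$ has mean $f_v$ and variance at most $(aKV)^2/m$. Given $a$ and $m$, it is determined by a multiset in $\operatorname{supp}v$.

The next lemma is a variant of the margin bound of Schapire et al. (1998).

**Lemma 5 (Comparison of tails).** *Let $Q$ be any probability measure, and let $Q_n$ be the empirical measure of $n$ independent draws from it. Let $\psi_k$ be at most $2N$ functions bounded by a fixed constant, and fix $a$. With probability at least $1-1/N$,*

$$
Q_n(f>6\tau)\le2Q(f>\tau)+\frac{C\log\tau}{\tau^2},\qquad Q(f>6\tau)\le2Q_n(f>\tau)+\frac{C\log\tau}{\tau^2}
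$$

*for all $\tau\ge2$ and all $f=\sum_kv_k\psi_k$ with $v\ge0$ and $\|v\|_1\le aV$.*

**Proof.** It suffices to treat dyadic $\tau\lesssim V$, with $3\tau$ in place of $6\tau$. Take a Maurey sample $\tilde f$ with $m=\lceil CV^2\tau^{-2}\log\tau\rceil$ terms. At each point, Hoeffding's inequality gives $|\tilde f-f|\le\tau$ except with probability $\tau^{-2}$.

There are at most $(2N+1)^m$ possible functions $\tilde f$. By Bernstein's inequality and a union bound over them and over $\tau$,

$$Q_n(\tilde f>2\tau)\le2Q(\tilde f>2\tau)+Cm(\log N)/n,$$

and the same holds with $Q$ and $Q_n$ exchanged. Average over $\tilde f$, and use $m(\log N)/n\le m/V^2\lesssim\tau^{-2}\log\tau$. ∎

We apply the lemma under $P$ to the families $(\varphi_k)$ and $(\xi\varphi_k)$. Define the class of *flat* vectors by

$$\mathcal F_a=\{v:\ 0\le v_k\le1/V,\ \|v\|_1\le aV\}.$$

For $v\in\mathcal F_a$ we have $\|f_v\|^2\le2Ba$. Integrating the tail bounds gives the following estimates whp, for $\tau,H\ge12$ and $\varepsilon>0$:

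$$\mathbb E_n(|f_v|-\tau)_+\lesssim\frac{\log\tau}\tau\qquad\text{if }v\in\mathcal F_a, \tag{15}$$

$$\mathbb E_n\min\{f_v^2/H,|f_v|\}\lesssim\frac{\|f_v\|^2+\log^2H}{H}\qquad\text{if }\|v\|_1\le2V, \tag{16}$$

$$\mathbb E_n|f_v|\lesssim\varepsilon+\|f_v\|\qquad\text{if }\|v\|_1\le\varepsilon V. \tag{17}$$

For (17), apply the lemma to $v/\varepsilon$.

### 4.2 The atoms used by a nearly minimal interpolator

Define the *score* of an atom and its mean by

$$s_k=V\,\mathbb E_n\xi\varphi_k,\qquad \mu_k=V\,\mathbb E\xi\varphi_k\in[-1,1].$$

By (9), the deterministic set

$$D_0=\{k:\ |\mu_k|>1/\omega\ \text{ or }\ \mathbb E\xi^2\varphi_k^2>1+1/\omega\}$$

has $O(\omega^2V^2)$ elements.

**Lemma 6 (Scores of the active atoms).** *There is a deterministic sequence $\varepsilon_n\to0$ such that, with $S=\{k:s_k\ge1-\varepsilon_n\}$, the following holds whp. Every nearly minimal interpolator, written as a nonnegative vector $h$, satisfies (6) and*

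$$\sum_{k\notin S}\min\{h_k,1/V\}=o(V). \tag{18}$$

**Proof.** *Step 1: Few scores exceed one.* Bernstein's inequality bounds the probability that $s_k-\mu_k>x$ by

$$\exp\Big(-\frac{t^2x^2}{2\mathbb E\xi^2\varphi_k^2+Cx/V}\Big).$$

For $k\notin D_0$, the event $s_k>1+4/\omega$ thus has probability at most $(n/N)e^{-t^2/\omega}$. For $k\in D_0$, it has probability at most $e^{-ct^2/\omega^2}$. Hence, whp,

$$\#\{k:s_k>1+4/\omega\}\le V^2e^{-t},\qquad\max_k|s_k|\le C. \tag{19}$$

*Step 2: Separating the large coefficients.* For $x\ge0$, the sum of $\min\{x^2/\Delta,\Delta\}$ over a dyadic sequence of $\Delta$ is at most $4x$. There are at least $ct$ dyadic numbers $H\in[t,e^{t/2}]$. By (14), one of them satisfies, with $\Delta=H/V$,

$$\sum_k\min\{h_k^2/\Delta,\Delta\}\lesssim V/t.$$

Write $h=u+v$, where $u$ contains the entries larger than $\Delta$. Then

$$\|f_v\|^2\lesssim H/t,\qquad|\operatorname{supp}u|\lesssim V^2/(Ht). \tag{20}$$

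Moreover, (19) gives

$$\sum_kv_k(s_k-1)_+\le8V/\omega+CHVe^{-t}=o(V). \tag{21}$$

*Step 3: The large coefficients do not overfit.* Put $F=\xi f_u$ and $F_0=\xi Y-\xi f_v$. Interpolation implies that $F\ge F_0$ on the sample. Let

$$\psi(x)=\log(1+\max\{x,-1/2\}).$$

This function is nondecreasing and $2$-Lipschitz, and $\psi(x)\ge x-\min\{x^2,|x|\}$.

For fixed $u$ and $H$, Markov's inequality gives

$$\mathbb E_n\psi(F/H)\le\mathbb E\max\{F/H,-1/2\}+x/n$$

except with probability $e^{-x}$. Rounding the entries of $u$ to multiples of $N^{-2}$ changes $F$ by $o(1)$ uniformly. It leaves at most $N^{5j}$ vectors with $j\ge1$ nonzero entries. Take $x=7j\log N$ and a union bound over these vectors and over $H$. Using (20), we obtain whp

$$H\,\mathbb E_n\psi(F/H)\le\mathbb EF+\int_{H/2}^\infty P(F<-\tau)\,d\tau+o(1). \tag{22}$$

For $u=0$ this inequality is trivial.

On the sample, $-F\le M+M|f_v|$. Two applications of Lemma 5 therefore give, for $\tau\ge H/2$,

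$$P(F<-\tau)\lesssim P_n\Big(|f_v|>\frac\tau{12M}\Big)+\frac{\log\tau}{\tau^2}\lesssim\frac{H/t+\log\tau}{\tau^2}.$$

So the integral in (22) is $o(1)$. Also $\mathbb EF\le\|u\|_1/V$, because $\xi$ is a certificate. By monotonicity of $\psi$, (16) and (20), the left side of (22) is at least $\mathbb E_nF_0-o(1)$. Since $\mathbb E_n\xi Y=p+o(1)$ whp, we conclude that

$$pV\le\|u\|_1+\sum_kv_ks_k+o(V). \tag{23}$$

*Step 4: Conclusion.* By (21) and (23), $\|h\|_1\ge(p-o(1))V$. Together with (14), this proves (6). The same three estimates give

$$\sum_kv_k(1-s_k)_+\le\varepsilon_n^2V$$

for some positive deterministic $\varepsilon_n\to0$. Thus $v$ has mass at most $\varepsilon_nV$ outside $S$. The support of $u$ contributes at most $|\operatorname{supp}u|/V=o(V)$ to (18). ∎

### 4.3 A change of measure by Riesz products

Fix $a\ge2$. For a set $W$ of at most $aV^2$ atoms, define

$$\Pi_W=\prod_{k\in W}\Big(1+\frac{\xi\varphi_k}V\Big),\qquad R_W=\min\{\Pi_W,\omega\},\qquad\varrho_W=\frac{R_W}{\mathbb ER_W}.$$

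Let $Q_W$ be the probability measure with density $\varrho_W$ with respect to $P$. We call $W$ *admissible* if $\mathbb ER_W\le1+a/\omega$. This property does not depend on the sample.

The function $f_W=V^{-1}\sum_{k\in W}\varphi_k$ has its coefficient vector in $\mathcal F_a$, and

$$\xi f_W-C\le\log\Pi_W\le\xi f_W. \tag{24}$$

Chebyshev's inequality therefore gives $\mathbb ER_W\ge c$. Together with (15), it also gives the following bounds. For each fixed $\Gamma$, whp and uniformly over admissible $W$ and $v\in\mathcal F_a$,

$$P\big(\varrho_W\notin[1/\Gamma,\Gamma]\big)\le\epsilon(\Gamma),\qquad\mathbb E_n|\xi f_v|\mathbf 1\{\varrho_W>\Gamma\}\le\epsilon(\Gamma), \tag{25}$$

where $\epsilon(\Gamma)\to0$ as $\Gamma\to\infty$. For the second bound, note that $\varrho_W>\Gamma$ forces $M|f_W|>\log(c\Gamma)$. By (15), this event has small empirical probability, and the functions $f_v$ are uniformly integrable under $P_n$.

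Below, $v_{\Lambda^c}$ denotes the restriction of $v$ to the atoms outside a set $\Lambda$.

**Proposition 7 (The sample behaves like a tilted sample).** *Fix $a$ and $b$. To each admissible $W$, attach a deterministic family $\mathcal G_W$ of at most $e^{o(n)}$ pairs $(g,\Lambda)$ such that*

$$|g|\le b,\qquad g=0\text{ on }\{\varrho_W>b\},\qquad|\Lambda|\le\omega^3V^2.$$

*Then, whp, for all admissible $W\subseteq S\setminus D_0$, all $(g,\Lambda)\in\mathcal G_W$ and all $v\in\mathcal F_a$,*

$$\mathbb E_ng=\mathbb E_{Q_W}g+o(1), \tag{26}$$

$$\mathbb E_ngf_v\le\mathbb E_{Q_W}gf_v+\|g\|_{L^2(Q_W)}\frac{\|v_{\Lambda^c}\|_1}V+o(1). \tag{27}$$

**Proof.** Fix $\eta>0$. In Steps 1 and 2, we fix $W$, $g$ and $\Lambda$, and draw the sample from $Q=Q_W$. Write $\sigma_g=\|g\|_{L^2(Q)}$. All estimates are uniform in these choices.

*Step 1: The bound under $Q$.* Since $\varrho_Wg^2\le b^3$, (9) shows that $\mathbb E_Qg^2\varphi_k^2\le(\sigma_g+\eta)^2$ for all but $O(1)$ atoms. Let $\Lambda'$ be the union of $\Lambda$ and these exceptions. Put

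$$G_k=V(\mathbb E_n-\mathbb E_Q)g\varphi_k.$$

For $v\in\mathcal F_a$,

$$
\begin{aligned}
(\mathbb E_n-\mathbb E_Q)gf_v\le{}&(\sigma_g+2\eta)\frac{\|v_{\Lambda^c}\|_1}V+\frac1{V^2}\sum_{k\in\Lambda'}|G_k|\\
&+\frac1{V^2}\sum_{k\notin\Lambda'}(G_k-\sigma_g-2\eta)_+.
\end{aligned}
$$

Since $\mathbf E|G_k|\lesssim1/t$, the second term has mean $O(\omega^3/t)=o(1)$. By Bernstein's inequality, the expected number of nonzero summands in the last term is at most

$$2Ne^{-(1+c)t^2/2}=2ne^{-ct^2/2}=o(V^2).$$

Also $\max_k|G_k|\le C$ whp. So both remainder terms are $o(1)$ whp.

*Step 2: Exponential probability after clipping.* Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$, and set

$$\Xi=\sup_{v\in\mathcal F_a}\Big\{\mathbb E_n[gf_v]_\tau-\mathbb E_Qgf_v-\sigma_g\frac{\|v_{\Lambda^c}\|_1}V\Big\}.$$

We have $\mathbb E_Q(gf_v)^2\le2Bab^3$. Lemma 5, applied under $Q$ to the family $(g\varphi_k)$, shows that clipping changes $\mathbb E_ngf_v$ by $O(\tau^{-1}\log\tau)$ whp. For every sufficiently large fixed $\tau$, Step 1 then shows that a median of $\Xi$ is at most $(2a+2)\eta$.

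Changing one sample point changes $\Xi$ by at most $2\tau/n$. Let $E_W$ be the event that, for some pair in $\mathcal G_W$,

$$\Xi>(2a+3)\eta\qquad\text{or}\qquad|\mathbb E_ng-\mathbb E_Qg|>\eta.$$

The inequalities of McDiarmid and Hoeffding, followed by a union bound over $\mathcal G_W$, give

$$Q_W^n(E_W)\le e^{-cn}. \tag{28}$$

*Step 3: The likelihood of the actual sample.* We now draw the sample from $P$. Since $\log N=o(n)$, whp $\mathbb E_n\xi^2\varphi_k^2\le1+o(1)$ for all $k\notin D_0$. For $k\in S\setminus D_0$ it follows that

$$n\,\mathbb E_n\log\Big(1+\frac{\xi\varphi_k}V\Big)\ge t^2s_k-(1+o(1))\frac{t^2}2\ge(1-o(1))\frac{t^2}2.$$

By (24) and (15),

$$\mathbb E_n(\log\Pi_W-\log R_W)\le\mathbb E_n(M|f_W|-\log\omega)_+=o(1).$$

Recall that $|W|t^2\le an$. Therefore, on an event $\mathcal E$ of high probability,

$$\prod_{i=1}^nR_W(Z_i)\ge(N/n)^{|W|}e^{-o(n)}\qquad\text{for all admissible }W\subseteq S\setminus D_0. \tag{29}$$

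*Step 4: Summing over $W$.* For each admissible $W$, (28) and (29) give

$$
\begin{aligned}
P^n\big(\mathcal E\cap E_W\cap\{W\subseteq S\setminus D_0\}\big)&\le(n/N)^{|W|}e^{o(n)}(\mathbb ER_W)^nQ_W^n(E_W)\\
&\le(n/N)^{|W|}e^{-cn+o(n)}.
\end{aligned}
$$

Since $V^2=o(n)$,

$$\sum_{j\le aV^2}\binom{2N}j\Big(\frac nN\Big)^j\le\sum_{j\le aV^2}\frac{(2n)^j}{j!}=e^{o(n)}.$$

Thus, whp, $E_W$ fails for every admissible $W\subseteq S\setminus D_0$. By (15), removing the clipping costs at most $\eta$ if $\tau$ was chosen large enough. As $\eta$ is arbitrary, (26) and (27) follow. ∎

### 4.4 Proof of Theorem 1

Existence of interpolators and (6) have been proved. Inequality (8) follows from (7), because $|Y-\bar f|\le\min\{\ell(f),2\}$ and $\|\xi\|\le1$. It remains to prove (7).

In regression, let $\kappa$ be either of the constants $\pm1$. In classification, let $\kappa=Y$. A nearly minimal interpolator $h$ satisfies $\kappa(Y-f_h)\le0$ on the sample. Fix $\eta\in(0,1)$ and put

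$$\mathcal V=\{\kappa(Y-f_h)>p|\xi|+\eta\}.$$

It suffices to show that, for each fixed $\delta\in(0,1)$, whp and uniformly in $h$,

$$P(\mathcal V)\le C\delta/\eta+o(1), \tag{30}$$

where $C$ does not depend on $\delta$. We apply §4.3 with $a=3+\delta^{-2}$.

**Step 1: Decomposing the interpolator.** Write $h=u+v+r$. Here $u$ contains the entries larger than $1/V$. Of the remaining entries, $v$ contains those in $S$ and $r$ those outside $S$. By (14) and (18),

$$|\operatorname{supp}u|\le2V^2,\qquad|\operatorname{supp}u\setminus S|=o(V^2),\qquad v\in\mathcal F_2,\qquad\|r\|_1=o(V).$$

Since $\|r\|_2^2\le\|r\|_1/V$, (1) and (17) give

$$\mathbb E|f_r|+\mathbb E_n|f_r|=o(1). \tag{31}$$

Choose Maurey samples $\tilde u$ and $\tilde v$, with $\lceil\omega V^2\rceil$ and $\lceil V^2/\delta^2\rceil$ terms respectively, such that

$$(\mathbb E+\mathbb E_n)|f_u-f_{\tilde u}|=o(1),\qquad\|f_v-f_{\tilde v}\|\le2K\delta. \tag{32}$$

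**Step 2: Choosing the tilt.** Let

$$\mathcal T=(\operatorname{supp}u\cup\operatorname{supp}\tilde v)\cap(S\setminus D_0).$$

Then $|\mathcal T|\le aV^2$. Choose $W\subseteq\mathcal T$ to maximize

$$\frac{|W|}{\omega V^2}-\mathbb ER_W.$$

Comparison with the empty set shows that $W$ is admissible. For $k\in\mathcal T\setminus W$, maximality and the concavity of $x\mapsto\min\{x,\omega\}$ give

$$\frac1{\omega V^2}\le\mathbb E(R_{W\cup\{k\}}-R_W)\le\frac1V\,\mathbb E\big[\mathbf 1\{\Pi_W<\omega\}\Pi_W\xi\varphi_k\big].$$

Let $D_W$ be the set of all atoms for which the last expression is at least $1/(\omega V^2)$. It depends only on $W$, and $|D_W|\le2B\omega^4V^2$ by (9).

Apart from $o(V^2)$ exceptional atoms, $\tilde u$ and $\tilde v$ are supported in $W\cup D_W\cup D_0$. There are $\exp(o(V^2)\log N)$ choices for the exceptions. There are then at most $\exp(O(\omega^4V^2))$ choices for the two multisets. Both numbers are $e^{o(n)}$. Consequently, *the pair $(\tilde u,\tilde v)$ belongs to a deterministic family of size $e^{o(n)}$ attached to $W$*.

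Each function $g$ and set $\Lambda$ used below depends only on $W$, $\tilde u$, $\tilde v$ and fixed parameters. Proposition 7 therefore applies to them. We write $\varrho=\varrho_W$ and $Q=Q_W$.

**Step 3: Undoing the tilt.** Since $\|f_{\tilde v}\|\lesssim1$, (25) allows us to fix $\Gamma>2(M+1)$ such that

$$P(|f_{\tilde v}|>\Gamma/2)+P(\varrho\notin[1/\Gamma,\Gamma])\le\delta. \tag{33}$$

Put $A=\min\{\kappa(Y-f_{\tilde u}),\Gamma\}$. Let $\chi$ be the indicator of the event

$$A-\kappa f_{\tilde v}>p|\xi|+\eta/2,\qquad A\ge-\Gamma,\qquad1/\Gamma\le\varrho\le\Gamma,$$

and set $G=\kappa\chi/\varrho$, so that $|G|\le\Gamma$.

On the sample, interpolation gives

$$A\le\kappa f_v+|f_u-f_{\tilde u}|+|f_r|.$$

Multiply by $\chi/\varrho$ and average. Using (26) for $g=\chi A/\varrho$, together with (31) and (32), we obtain

$$\mathbb E\chi A\le\mathbb E_nGf_v+o(1). \tag{34}$$

**Step 4: Bounding the contribution of the flat part.** We claim that

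$$\mathbb E_nGf_v\le\mathbb E\chi(\kappa f_v+p|\xi|)+\delta+o(1). \tag{35}$$

Fix $\gamma>0$ and $\Gamma'\ge\Gamma$, to be chosen below. Put

$$\xi'=\xi\mathbf 1\{\varrho\le\Gamma'\},\qquad\Lambda=\{k:|\mathbb E_Q\xi'\varphi_k|>1/(\omega V)\}.$$

By (9), $|\Lambda|\lesssim\omega^2V^2$. Split $v=v_1+v_2$, with $v_1$ supported in $\Lambda$ and $v_2$ outside it. Then (27) gives

$$\mathbb E_nGf_{v_1}\le\mathbb E_QGf_{v_1}+o(1). \tag{36}$$

Let $\alpha=\|v_2\|_1/V$, so that $\alpha\le p+o(1)$. Apply (27) to $v_2$ and $g=\xi'+\gamma G$. The definition of $\Lambda$ gives $\mathbb E_Q\xi'f_{v_2}=o(1)$, and therefore

$$\mathbb E_n\xi'f_{v_2}+\gamma\,\mathbb E_nGf_{v_2}\le\gamma\,\mathbb E_QGf_{v_2}+\alpha\|g\|_{L^2(Q)}+o(1). \tag{37}$$

By (26), $\mathbb E_Q\xi'^2\le\mathbb E_n\xi^2+o(1)\le1+o(1)$. It follows that

$$\|g\|_{L^2(Q)}\le\frac{1+\mathbb E_Qg^2}2\le1+\gamma\,\mathbb E\chi|\xi|+\gamma^2\Gamma^2+o(1).$$

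On the other hand, $v_2$ is supported in $S$. Hence (25) gives

$$\mathbb E_n\xi'f_{v_2}\ge\alpha-\epsilon(\Gamma')-o(1).$$

Insert these two bounds into (37). The leading terms $\alpha$ cancel, and we are left with

$$\mathbb E_nGf_{v_2}\le\mathbb E_QGf_{v_2}+p\,\mathbb E\chi|\xi|+\gamma\Gamma^2+\epsilon(\Gamma')/\gamma+o(1).$$

Choose $\gamma=\delta/(2\Gamma^2)$, and then $\Gamma'$ such that $\epsilon(\Gamma')\le\gamma\delta/2$. Adding (36) and using $\mathbb E_QGf_v=\mathbb E\chi\kappa f_v$ proves (35).

**Step 5: Conclusion.** Combining (34) and (35), we obtain

$$\mathbb E\chi(A-\kappa f_v-p|\xi|)\le\delta+o(1).$$

By (32) and the definition of $\chi$, this implies

$$\frac\eta2\,\mathbb E\chi\le(2K+1)\delta+o(1).$$

Now consider a point of $\mathcal V$ that lies outside both events in (33) and at which

$$|f_u-f_{\tilde u}|+|f_v-f_{\tilde v}|+|f_r|\le\eta/2. \tag{38}$$

At this point, $\kappa(Y-f_{\tilde u})-\kappa f_{\tilde v}>p|\xi|+\eta/2$. Since $|f_{\tilde v}|\le\Gamma/2$ and $\Gamma/2>M+1$, it follows that $\chi=1$ there. By (31), (32) and Markov's inequality, (38) fails with probability at most $4K\delta/\eta+o(1)$. Therefore

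$$P(\mathcal V)\le\mathbb E\chi+\delta+4K\delta/\eta+o(1).$$

This proves (30), and with it the theorem. ∎

## 5. Conclusions and open problems

We have shown that minimum $\ell^1$-norm interpolation and maximum-margin voting overfit benignly over bounded Bessel dictionaries, without Gaussian features or a model for the noise. Over the Fourier system, they are consistent in every fixed dimension for all bounded labels and all bounded input densities.

Several questions remain. First, our proof is qualitative. In the Gaussian linear model the excess risk has order $1/\log(N/n)$, and we do not know whether this rate holds under (1). For Gaussian features, consistency also holds well below $N=n^2$. The Walsh example rules this out in general, but the threshold for the Fourier system may be smaller.

Second, (8) concerns the clipped predictor. Clipping preserves interpolation and does not change a classifier, but it hides large values on sets of small probability. We do not bound the unclipped squared risk.

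Finally, the proof uses bounded labels and the boundedness in (4). Removing the latter would give (8) for every distribution of bounded labels, with no condition on the population problem. This appears to require separate control of the few sample points at which the optimal residual is very large.
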